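\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\oPhi}{\overline\Phi}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{On the most concentrated maxima in Gaussian arrays}
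\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{KGS} conjectured that dependence cannot speed up the concentration of
maxima in Gaussian arrays with standard Normal marginals. We prove sharp forms
of this statement, which compare entire distributions. If the correlations are
non-negative, then in every dimension any two quantiles of the maximum $M$ are
at least as far apart as under independence. For arbitrary correlations this can
fail, but it holds asymptotically and in a dimension-free form: if
$m=\E M\to\infty$, the quantile gaps of $mM$ are asymptotically no smaller than
those of the Gumbel law. In particular $\liminf m^2\Var(M)\ge\pi^2/6$, and
convergence to $\pi^2/6$ forces a Gumbel limit. The underlying reverse
isoperimetric inequality also shows that the largest Gaussian surface area of an
intersection of $p$ half-spaces with measure $q\in(0,1)$, over all dimensions, is
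$(q\log(1/q)+o(1))\sqrt{2\log p}$. Negative correlations are handled by a
positivity principle: as $m\to\infty$, the coordinates within $O(1/m)$ of the
maximum are asymptotically non-negatively correlated.
\end{abstract}

\section{Introduction}

Write $M_p^*$ for the largest of $p$ independent standard Normal variables, and
put $u_p=\Phi^{-1}(1-1/p)\sim\sqrt{2\log p}$. Classical extreme value theory
gives
\begin{equation}\label{e:iid}
u_p(M_p^*-u_p)\stackrel{d}{\longrightarrow}\zeta,\qquad
\P(\zeta\le x)=\Lambda(x):=\exp\{-e^{-x}\}.
\end{equation}
Thus $M_p^*/u_p$ concentrates around $1$ at the rate $1/\log p$. The moments
converge as well \citep{Pickands}, so that $u_p^2\Var(M_p^*)\to\pi^2/6$.

Now let $M_p=\max_{i\in[p]}\epsilon_p(i)$, where $[p]=\{1,\dots,p\}$ and
$\mathcal E=\{\epsilon_p(i),\ i\in[p],\ p\in\N\}$ is a dependent Gaussian array
with standard Normal marginals. \citet{GS} characterized the arrays whose maxima
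concentrate along all growing subsets, and used this property to locate a phase
transition in sparse support recovery. \citet{KGS} bounded the rate of
concentration in terms of the covariances. They conjectured that dependence can
only slow concentration down, and in particular that for such arrays the rate
$1/\log p$ cannot be beaten.

The order of magnitude can be read off from known anti-concentration
inequalities. Nazarov's inequality bounds the density of $M_p$ by
$\sqrt{2\log p}+2$ \citep{Nazarov,KOS}, and \citet{CCK} gave a dimension-free
bound of order $1+\E M_p$. \citet{DEZ} proved that $\Var(M_p)\ge c/(\E M_p)^2$
when $\E M_p\ge1$, for an absolute constant $c>0$. More recently, \citet{CMU}
treated classes of non-Gaussian copulas, and \citet{Vijaykumar} obtained a density
bound with no restriction on the variances. These results show that the
independent case has the extremal order. They leave open whether it is actually
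\emph{extremal}: Nazarov's bound, for instance, is asymptotically $e$ times the
largest value of the density of $M_p^*$. The inequality of \citet{Slepian} does
not decide the matter either, since it compares the locations of two maxima and
not their spreads.

We answer this question. Our first result is exact. If all correlations are
non-negative, then for every $p$ the quantile functions satisfy
\begin{equation}\label{e:intro-exact}
Q_{M_p}(\beta)-Q_{M_p}(\alpha)\ \ge\ Q_{M_p^*}(\beta)-Q_{M_p^*}(\alpha),
\qquad 0<\alpha<\beta<1 .
\end{equation}
Within this class, therefore, independence minimizes the variance of the maximum.
It also maximizes the probability that an interval of given length can capture.

With negative correlations \eqref{e:intro-exact} fails already for $p=2$. Our
main result shows that the failure disappears in the limit. For \emph{every}
Gaussian array with standard Normal marginals and $m_p:=\E M_p\to\infty$, the
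density $f_p$ and distribution function $F_p$ of $M_p$ satisfy
\begin{equation}\label{e:intro-main}
f_p(t)\ \le\ m_p\Big(F_p(t)\log\frac1{F_p(t)}+o(1)\Big),
\qquad\text{uniformly in }t\in\R .
\end{equation}
The Gumbel law solves $\Lambda'=\Lambda\log(1/\Lambda)$, so
\eqref{e:intro-main} is sharp at every quantile. The bound involves neither the
dimension nor the covariances. It implies
$\liminf m_p^2\Var(M_p)\ge\pi^2/6$, and it gives a second-moment criterion for
the Gumbel limit:
\[
m_p^2\Var(M_p)\to\frac{\pi^2}{6}\quad\Longrightarrow\quad
m_p(M_p-m_p)\stackrel{d}{\longrightarrow}\zeta-\E\zeta .
\]
We prove the inequality with a separate threshold for each coordinate. In that
form it is a reverse isoperimetric inequality: among intersections of $p$
half-spaces with a given Gaussian measure, a translated orthant asymptotically
has the largest Gaussian surface area.

The proof has two parts. For non-negative correlations, we express
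$F\log(1/F)$ as entropy produced along a Brownian path, and bound the
contribution of each coordinate by a one-dimensional computation. To remove the
sign condition, we show that the coordinates competing for the maximum are
asymptotically non-negatively correlated, whatever the covariance matrix. This
is a relative of Talagrand's positivity principle for spin glasses
\citep{Talagrand,Panchenko}. That principle is proved after adding a
perturbation to the field, which here could change the very fluctuations we want
to measure. Our argument leaves the law of the field unchanged.

\medskip
\emph{The remaining sections are arranged as follows.} Section~\ref{sec:review}
describes a statistical motivation and collects definitions.
Section~\ref{sec:exact} proves the exact results for non-negative correlations.
Section~\ref{sec:main} states the main theorem and derives its consequences.
Section~\ref{sec:proofs} proves the positivity principle and the main theorem.

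\section{Concentration of maxima and simultaneous inference}\label{sec:review}

A \emph{standard vector} is a centered Gaussian vector $X=(X_i)_{i\in[p]}$ with
unit variances. We write $X_i=\ip{v_i}{g}$, where $g$ is standard Gaussian in
some $\R^d$ and the $v_i$ are unit vectors. We put $r_{ij}=\ip{v_i}{v_j}$ and
$M=\max_iX_i$. Repeated coordinates can be deleted without changing a maximum,
so we always take the $v_i$ to be distinct. The covariance matrix may be
singular. As usual, $\phi=\Phi'$ and $\oPhi=1-\Phi$. We use the standard bounds
$\E M\le\sqrt{2\log p}$ and $\Var(M)\le1$; see, e.g., \citet{Chatterjee}.

\subsection{The effective number of tests}\label{sec:tests}

Suppose that the $X_i$ are test statistics under the global null hypothesis, and
that the $i$-th test rejects when $X_i>u$. A common way to summarize their
dependence is to use the correction of \citet{Sidak} with $p$ replaced by an
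effective number of independent tests \citep[see, e.g.,][]{Cheverud}. The number
that reproduces the family-wise error exactly is
\begin{equation}\label{e:Neff}
N(u):=\frac{\log\P(M\le u)}{\log\Phi(u)} .
\end{equation}
For non-negative correlations, Slepian's inequality says that $N(u)\le p$. We
show in Corollary~\ref{c:exact} that $N$ is then non-decreasing. So an effective
number calibrated at one threshold can only understate the error at higher
thresholds, and can only overstate it at lower ones. This monotonicity is also
the source of \eqref{e:intro-exact}.

\subsection{Dispersion and surface area}

For a random variable $\xi$, let $Q_\xi$ be its quantile function and
\[
\cL(\xi,c):=\sup_{t\in\R}\P(t\le\xi\le t+c),\qquad c>0,
\]
its concentration function. Elementary calculus gives
$\cL(\zeta,c)=(1-e^{-c})\exp\{-c/(e^c-1)\}$.

\begin{definition}
We call $\xi$ \emph{more dispersed} than $\xi'$ if
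$Q_\xi(\beta)-Q_\xi(\alpha)\ge Q_{\xi'}(\beta)-Q_{\xi'}(\alpha)$ for all
$0<\alpha<\beta<1$.
\end{definition}

If this holds and $\xi$ has a positive density on $\R$, then $\xi'$ has the law
of a $1$-Lipschitz function of $\xi$. Hence $\Var(\xi)\ge\Var(\xi')$ and
$\cL(\xi,c)\le\cL(\xi',c)$ for all $c$.

For $a\in\R^p$, with inequalities between vectors read coordinatewise, define
\begin{align*}
F(a)&:=\P(X\le a),\\
\pi_i(a)&:=\P\big(X_j-r_{ij}X_i\le a_j-r_{ij}a_i\ \text{ for all }j\ne i\big),\\
\cS(a)&:=\sum_{i\in[p]}\phi(a_i)\,\pi_i(a).
\end{align*}
Thus $F(a)$ is the Gaussian measure of the polyhedron
$K(a)=\{x:\ip{v_i}{x}\le a_i,\ i\in[p]\}$, and $\pi_i(a)$ is the conditional
probability of $\{X\le a\}$ given $X_i=a_i$. When $F(a)>0$, the quantity
$\cS(a)$ is the \emph{Gaussian surface area} of $K(a)$, that is, the integral of
the standard Gaussian density over its boundary. Finally, let
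$\one=(1,\dots,1)$ and
\[
H(q):=q\log(1/q),\quad 0<q\le1,\qquad H(0):=0 .
\]

The next lemma is known; it is the argument behind the bounds of
\citet{Nazarov} and \citet{CCK}.

\begin{lemma}\label{l:basic}
The function $t\mapsto\cS(a+t\one)$ is a density of $\max_i(X_i-a_i)$. If
$u\ge0$ and $a\le u\one$, then
\begin{align}
\cS(a+t\one)&\ge e^{-ut-t^2/2}\,\cS(a),\qquad t\ge0,\label{e:onesided}\\
\cS(a)&\le(u+1)(1-F(a)).\label{e:hazard}
\end{align}
\end{lemma}

\begin{proof}
The maximizing index is almost surely unique, because the $v_i$ are distinct.
Splitting according to this index gives the first claim. Since $r_{ij}\le1$, each
$\pi_i(a+t\one)$ is non-decreasing in $t$. Also
$\phi(a_i+t)\ge e^{-ut-t^2/2}\phi(a_i)$ for $t\ge0$, and \eqref{e:onesided}
follows. Integrating it over $t\ge0$ gives
$1-F(a)\ge\cS(a)\oPhi(u)/\phi(u)\ge\cS(a)/(u+1)$.
\end{proof}

\begin{remark}[\emph{On the conjectured rate}]\label{r:rate}
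By \eqref{e:hazard}, the hazard rate of $M_p$ at $t\ge0$ is at most $t+1$. So if
$\delta_p\le c/\log p$ along a subsequence, then along it
\[
\P\big(M_p>u_p(1+\delta_p)\big)\ge e^{-4c-o(1)}\,\P\big(M_p>u_p(1-\delta_p)\big),
\]
and $\P(|M_p/u_p-1|>\delta_p)$ cannot tend to zero. The rate assertion in
Conjecture~1 of \citet{KGS} is therefore a consequence of earlier work. Our
subject is the sharp comparison with independence.
\end{remark}

\section{On the optimality of independence under non-negative correlations}
\label{sec:exact}

The map $\Gamma:=\Lambda^{-1}\circ\Phi$ turns a standard Normal variable into a
Gumbel one. Its derivative is $\kappa:=\phi/H(\Phi)$.

\begin{lemma}\label{l:kappa}
The function $\kappa$ is increasing on $\R$, and $\kappa(x)\sim x$ as
$x\to\infty$.
\end{lemma}

\begin{proof}
Let $\lambda=\phi/\Phi$. Since $-\log\Phi(x)=\int_x^\infty\lambda$, we have
$1/\kappa(x)=\int_0^\infty\lambda(x+t)/\lambda(x)\,dt$. For a standard Normal
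$Z$,
\[
(\log\lambda)''(x)=-\big(1-x\lambda(x)-\lambda(x)^2\big)=-\Var(Z\mid Z\le x)<0 .
\]
Hence the integrand decreases in $x$. The second claim follows from
$H(\Phi(x))\sim\oPhi(x)\sim\phi(x)/x$.
\end{proof}

For $\theta\ge1$, define $a^{[\theta]}\in\R^p$ by
$\Phi(a_i^{[\theta]})=\Phi(a_i)^\theta$. Then
$\Gamma(a_i)-\Gamma(a_i^{[\theta]})=\log\theta$, so Lemma~\ref{l:kappa} gives
\begin{equation}\label{e:shift}
a_i^{[\theta]}\le a_i-\frac{\log\theta}{\kappa(a_i)} .
\end{equation}

\begin{theorem}\label{t:exact}
Let $X$ be a standard vector with $r_{ij}\ge0$ for all $i,j$. Then, for every
$a\in\R^p$,
\begin{equation}\label{e:exact}
\sum_{i\in[p]}\pi_i(a)\,H(\Phi(a_i))\ \le\ H(F(a)),
\end{equation}
and
\begin{equation}\label{e:power}
F(a^{[\theta]})\ \ge\ F(a)^\theta,\qquad\theta\ge1 .
\end{equation}
Both relations are equalities when the coordinates are independent.
\end{theorem}

\begin{proof}
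Since $0\le r_{ij}<1$ for $i\neq j$, the $\pi_i$ are continuous, and $F$ is
continuously differentiable with $\partial_iF(a)=\phi(a_i)\pi_i(a)$. By Slepian's
inequality, $F(a)\ge\prod_i\Phi(a_i)>0$.

\emph{Step 1: an entropy identity.} For $z\in\R^p$, put
\begin{equation}\label{e:b}
b(z):=\sum_i\phi(z_i)\pi_i(z)\,v_i=-\E\big[g\,1\{X\le z\}\big].
\end{equation}
Both expressions equal minus the gradient of $x\mapsto\P(x+g\in K(z))$ at $x=0$.
Let $B$ be a standard Brownian motion in $\R^d$ and set
\[
z_i(s):=\frac{a_i-\ip{v_i}{B_s}}{\sqrt{1-s}},\qquad 0\le s<1 .
\]
Then $F(z(s))=\P(B_1\in K(a)\mid B_s)$ is a continuous martingale in $(0,1)$. It
starts at $F(a)$, tends to $0$ or $1$ as $s\uparrow1$, and its quadratic
variation has derivative $|b(z(s))|^2/(1-s)$. Since $H''(q)=-1/q$ and
$H(0)=H(1)=0$, It\^o's formula yields
\begin{equation}\label{e:entropy}
H(F(a))=\frac12\int_0^1\E\left[\frac{|b(z(s))|^2}{F(z(s))}\right]\frac{ds}{1-s}.
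\end{equation}
Here one localizes, and passes to the limit using the boundedness of $H$ and
monotone convergence. This is a standard representation of entropy; see, e.g.,
\citet{CHL}. Applied to the single coordinate $X_i$, it reads
\begin{equation}\label{e:entropy1}
H(\Phi(a_i))=\frac12\int_0^1
\E\left[\frac{\phi(z_i(s))^2}{\Phi(z_i(s))}\right]\frac{ds}{1-s}.
\end{equation}

\emph{Step 2: a pointwise bound.} Fix $z$ and $i$, and let
\[
\psi(t):=\P\big(X_j-r_{ij}X_i\le z_j-r_{ij}t\ \text{ for all }j\ne i\big).
\]
This function is non-increasing, because $r_{ij}\ge0$. Two non-increasing
functions of a real random variable are non-negatively correlated. We apply this
to $-t$ and $\psi(t)$ under the density $\phi/\Phi(z_i)$ on $(-\infty,z_i]$. By
the second expression in \eqref{e:b},
\[
\ip{v_i}{b(z)}=\int_{-\infty}^{z_i}(-t)\psi(t)\phi(t)\,dt
\ \ge\ \frac{\phi(z_i)}{\Phi(z_i)}\int_{-\infty}^{z_i}\psi(t)\phi(t)\,dt
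=\frac{\phi(z_i)}{\Phi(z_i)}F(z).
\]
Multiply by $\phi(z_i)\pi_i(z)$ and sum over $i$. By the first expression in
\eqref{e:b},
\begin{equation}\label{e:pointwise}
\frac{|b(z)|^2}{F(z)}\ \ge\ \sum_i\pi_i(z)\frac{\phi(z_i)^2}{\Phi(z_i)} .
\end{equation}

\emph{Step 3: factorization.} The variable $\pi_i(z(s))$ is the conditional
probability, given $B_s$, of the event
\[
\big\{\ip{v_j-r_{ij}v_i}{B_1}\le a_j-r_{ij}a_i\ \text{ for all }j\ne i\big\}.
\]
Its mean is thus $\pi_i(a)$. Moreover, the vectors $v_j-r_{ij}v_i$ are orthogonal
to $v_i$, so $\pi_i(z(s))$ is independent of $z_i(s)$. Therefore
\[
\E\left[\pi_i(z(s))\frac{\phi(z_i(s))^2}{\Phi(z_i(s))}\right]
=\pi_i(a)\,\E\left[\frac{\phi(z_i(s))^2}{\Phi(z_i(s))}\right].
\]
Inserting \eqref{e:pointwise} in \eqref{e:entropy} and using \eqref{e:entropy1},
we obtain \eqref{e:exact}.

\emph{Step 4: integration.} Let $\ell(\theta)=-\log F(a^{[\theta]})$. By the
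chain rule and \eqref{e:exact},
\[
\ell'(\theta)=\frac{1}{\theta F(a^{[\theta]})}
\sum_i\pi_i(a^{[\theta]})H\big(\Phi(a_i^{[\theta]})\big)
\le\frac{\ell(\theta)}{\theta}.
\]
So $\ell(\theta)/\theta$ is non-increasing, which proves \eqref{e:power}. Under
independence $F(a)=\prod_i\Phi(a_i)$, and both equalities are immediate.
\end{proof}

\begin{corollary}\label{c:exact}
Let $M$ be the maximum of a standard vector with at most $p$ coordinates and
non-negative correlations.
\begin{itemize}
\item[(i)] The effective number $N(u)$ in \eqref{e:Neff} is non-decreasing in
$u\in\R$.
\item[(ii)] $M$ is more dispersed than $M_p^*$. In particular,
$\Var(M)\ge\Var(M_p^*)$ and $\cL(M,c)\le\cL(M_p^*,c)$ for all $c>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For $u'<u$, apply \eqref{e:power} with $a=u\one$ and
$\theta=\log\Phi(u')/\log\Phi(u)$.

(ii) The density $f(t)=\phi(t)\sum_i\pi_i(t\one)$ of $M$ is continuous. It is
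positive, since $f/\phi$ is non-decreasing and $F(t\one)>0$ for all $t$. By
\eqref{e:exact},
\begin{equation}\label{e:density-exact}
f(t)\le\kappa(t)\,H(\P(M\le t)),
\end{equation}
with equality for $M_p^*$. Slepian's inequality gives $Q_M\le Q_{M_p^*}$. Hence,
by Lemma~\ref{l:kappa},
\[
Q_M'(\alpha)\ge\frac1{\kappa(Q_M(\alpha))H(\alpha)}
\ge\frac1{\kappa(Q_{M_p^*}(\alpha))H(\alpha)}=Q_{M_p^*}'(\alpha).
\qedhere
\]
\end{proof}

\begin{remark}[\emph{On the sign condition}]\label{r:sign}
For $p=2$ we have $\E M^2=1$ and $\E M=\sqrt{(1-r_{12})/\pi}$, so that
$\Var(M)=1-(1-r_{12})/\pi$. Thus Corollary~\ref{c:exact}(ii) fails for $p=2$
whenever $r_{12}<0$.
\end{remark}

\section{Sharp bounds under arbitrary dependence}\label{sec:main}

\subsection{Gaussian arrays}

From now on the correlations are unrestricted. Here is our main result; its
proof occupies Section~\ref{sec:proofs}.

\begin{theorem}\label{t:main}
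There is a function $\eta$ on $[1,\infty)$, with $\eta(u)\to0$ as $u\to\infty$,
such that the following holds. For every $p$, every standard vector in $\R^p$,
every $u\ge1$ and every $a\le u\one$,
\begin{equation}\label{e:main}
\cS(a)\ \le\ u\,\big\{H(F(a))+\eta(u)\big\}.
\end{equation}
\end{theorem}

We first draw the consequences for maxima. Let $W_2$ denote the quadratic
Wasserstein distance between the laws of two random variables.

\begin{theorem}\label{t:maxima}
For each $n$, let $M_n$ be the maximum of a standard vector of any finite length,
and let $F_n$ be its distribution function. Suppose that $b_n\ge\E M_n$ and
$b_n\to\infty$. Then the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] $M_n$ has a density satisfying $f_n\le b_n\{H(F_n)+o(1)\}$, uniformly
on $\R$.
\item[(ii)] For $0<\alpha<\beta<1$,
\[
\liminf b_n\big\{Q_{M_n}(\beta)-Q_{M_n}(\alpha)\big\}\ge
Q_\zeta(\beta)-Q_\zeta(\alpha).
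\]
\item[(iii)] For $c>0$, $\ \limsup\cL(b_nM_n,c)\le\cL(\zeta,c)$.
\item[(iv)] We have
\[
b_n^2\Var(M_n)\ \ge\ \frac{\pi^2}{6}
+W_2^2\big(b_n(M_n-\E M_n),\,\zeta-\E\zeta\big)-o(1).
\]
In particular, if $b_n^2\Var(M_n)\to\pi^2/6$, then
$b_n(M_n-\E M_n)\stackrel{d}{\to}\zeta-\E\zeta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $f_n(t)=\cS(t\one)$ and $u=b_n+\sqrt{b_n}$. For $t\le u$, use
Theorem~\ref{t:main}. For $t>u$ and $b_n\ge1$, Relation \eqref{e:hazard} and
Chebyshev's inequality give $f_n(t)\le(t+1)/(t-b_n)^2\le3$.

(ii) By (i), there are positive numbers $\eta_n\to0$ such that, for all $s<t$,
\begin{equation}\label{e:integrated}
\int_{F_n(s)}^{F_n(t)}\frac{dq}{H(q)+\eta_n}\le b_n(t-s).
\end{equation}
Take $s=Q_{M_n}(\alpha)$ and $t=Q_{M_n}(\beta)$, and note that $Q_\zeta'=1/H$.

(iii) Let $t_n$ be any real sequence. Along a subsequence, $F_n(t_n)\to\alpha$
and $F_n(t_n+c/b_n)\to\beta$. If $\alpha<\beta$, then \eqref{e:integrated} and
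Fatou's lemma give $\int_\alpha^\beta dq/H(q)\le c$. This forces
$0<\alpha<\beta<1$ and $Q_\zeta(\beta)-Q_\zeta(\alpha)\le c$. Hence
$\beta-\alpha\le\cL(\zeta,c)$.

(iv) With $U$ uniform on $(0,1)$, let $\xi_n=b_n(Q_{M_n}(U)-\E M_n)$ and
$\xi=Q_\zeta(U)-\E\zeta$. Then
\[
\Cov(\xi_n,\xi)=\iint_{\alpha<\beta}b_n\{Q_{M_n}(\beta)-Q_{M_n}(\alpha)\}
\{Q_\zeta(\beta)-Q_\zeta(\alpha)\}\,d\alpha\,d\beta .
\]
By (ii) and Fatou's lemma, $\liminf\Cov(\xi_n,\xi)\ge\Var(\zeta)=\pi^2/6$.
Therefore $\E(\xi_n-\xi)^2\le\Var(\xi_n)-\pi^2/6+o(1)$.
\end{proof}

The choice $b_n=\E M_n$ gives the statements in the Introduction. The choice
$b_p=\sqrt{2\log p}$ is admissible for every array, and gives a sharp form of the
conjecture of \citet{KGS}.

\begin{corollary}\label{c:arrays}
Let $\mathcal E$ be any Gaussian array with standard Normal marginals, and let
$t_p\sim\sqrt{2\log p}$. For every $c>0$,
\[
\limsup_{p\to\infty}\P\left(\left|\frac{M_p}{t_p}-1\right|\le\frac{c}{\log p}\right)
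\le\cL(\zeta,4c),
\qquad
\liminf_{p\to\infty}\ \log(p)\Var(M_p)\ge\frac{\pi^2}{12}.
\]
Independent arrays attain the second bound, and attain the first for a suitable
choice of $t_p$.
\end{corollary}

\begin{proof}
The event confines $\sqrt{2\log p}\,M_p$ to an interval of length $4c+o(1)$.
Apply parts (iii) and (iv) of Theorem~\ref{t:maxima}, and use the continuity of
$\cL(\zeta,\cdot)$. Attainment follows from \eqref{e:iid} and the convergence of
moments, with $t_p=u_p+x/u_p$ for the best constant $x$.
\end{proof}

\begin{example}\emph{Arrays with small maxima.}
Fill the $p$-th row with copies of $k_p$ independent variables, where
$k_p\to\infty$ and $k_p\le p$. Then $\E M_p\sim\sqrt{2\log k_p}$, and parts
(ii)--(iv) of Theorem~\ref{t:maxima} are asymptotic equalities for $b_p=\E M_p$.
So the dimension-free bounds are attained however slowly $\E M_p$ grows.
\end{example}

\begin{example}\emph{Logarithmic covariance decay.}
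Consider a stationary standard Gaussian sequence whose auto-covariance satisfies
$r(k)\log k\to\gamma\in[0,\infty)$. Then $u_p(M_p-u_p)$ converges in law to
$\zeta+\sqrt{2\gamma}Z-\gamma$, where $Z$ is standard Normal and independent of
$\zeta$ \citep{Berman,MY}. The limit has variance $\pi^2/6+2\gamma$, so in this
family the lower bound is met only under Berman's condition $\gamma=0$.
\end{example}

\subsection{Polyhedra and functions of Gaussian arrays}

The reverse isoperimetric problem for Gaussian measure asks how large the
surface area of a convex set can be \citep{Ball,Nazarov}. For intersections of
$p$ half-spaces, Theorem~\ref{t:main} gives the asymptotic answer at every value
of the measure.

\begin{corollary}\label{c:polyhedra}
Uniformly over all standard vectors with at most $p$ coordinates and all
thresholds $a$,
\begin{equation}\label{e:polyhedra}
\cS(a)\le\sqrt{2\log p}\,\big\{H(F(a))+o(1)\big\},\qquad p\to\infty .
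\end{equation}
For $q\in(0,1)$, the supremum of the Gaussian surface area over all intersections
of $p$ half-spaces with measure $q$, in all dimensions, is
$(H(q)+o(1))\sqrt{2\log p}$. With no constraint on the measure, the supremum is
$(e^{-1}+o(1))\sqrt{2\log p}$.
\end{corollary}

\begin{proof}
Let $u=\sqrt{2\log p}$. The indices with $a_i>u$ contribute at most
$p\phi(u)\le1$ to $\cS(a)$. Deleting them can only increase the remaining
$\pi_i(a)$, and changes $F(a)$ by at most $p\oPhi(u)\le1/u$. If any indices
remain, apply Theorem~\ref{t:main} to them. Since $H$ is uniformly continuous,
\eqref{e:polyhedra} follows.

For independent coordinates and $\Phi(t)^p=q$, equality in
\eqref{e:density-exact} gives $\cS(t\one)=\kappa(t)H(q)\sim H(q)\sqrt{2\log p}$.
Finally, $\max H=1/e$.
\end{proof}

The bounds also carry over to the transformed arrays considered by \citet{KGS}.

\begin{example}\emph{Lognormal and $\chi^2$ arrays.}
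For $v>0$ and $\delta\in(0,1)$, the event
$|v^{-1}\max_ie^{\epsilon_p(i)}-1|\le\delta$ confines $M_p$ to an interval whose
length depends only on $\delta$. Suppose that the correlations are non-negative
and that $v$ is chosen optimally. By Corollary~\ref{c:exact}, for every $p$ the
probability of this event is largest under independence.

Next, $\max_i\epsilon_p(i)^2$ is the square of the maximum of the $2p$ variables
$\pm\epsilon_p(i)$. For arbitrary correlations and $v_p\sim2\log p$,
Theorem~\ref{t:maxima}(iii) with $b_p=\sqrt{2\log(2p)}$ gives
\[
\limsup_{p\to\infty}\P\left(\Big|v_p^{-1}\max_{i\in[p]}\epsilon_p(i)^2-1\Big|
\le\frac c{\log p}\right)\le\cL(\zeta,2c).
\]
\end{example}

\section{Technical proofs}\label{sec:proofs}

We work with a sequence of standard vectors, thresholds $a$ and numbers
$u\to\infty$. All of them depend on an index $n$, which we suppress. We take $n$
large enough that $u>1$. For $x\in\R^d$ and $L\ge0$, define
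\[
y_i(x):=u(\ip{v_i}{x}-a_i),\qquad Y(x):=\max_iy_i(x),\qquad
A_L(x):=\{v_i:\ y_i(x)\ge Y(x)-L\}.
\]
The set $A_L(x)$ consists of the near-maximizers. The smallest correlation among
them is
\[
\varrho_L(x):=\min\{\ip{v}{v'}:\ v,v'\in A_L(x)\}.
\]
We first show that $\varrho_L(g)$ is asymptotically non-negative. We then
condition on most of the randomness, so that only near-maximizers matter, and
apply Theorem~\ref{t:exact} to what is left.

\medskip
\noindent\textbf{The positivity principle.}

\begin{proposition}\label{p:positivity}
Suppose that $u\to\infty$ and $\E\max_i\ip{v_i}{g}\le u$. The thresholds $a$ may
be arbitrary. Then, for all fixed $C,\varepsilon>0$,
\[
\P\big(\varrho_C(g)<-\varepsilon\big)\longrightarrow0 .
\]
\end{proposition}

The key to the proof is a comparison for the penalized maximum
\[
\Psi_L(x,x'):=\max_{i,j}\big\{y_i(x)+y_j(x')-Lr_{ij}\big\},\qquad L>0,
\]
which rewards negatively correlated pairs. We use Gaussian interpolation, as in
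the Sudakov--Fernique inequality. The required sign has to be checked only for
pairs that tie for the maximum. There it follows from an exchange argument,
familiar from optimal transport.

\begin{lemma}\label{l:comparison}
Let $g'$ be an independent copy of $g$. The function
$\rho\mapsto\E\,\Psi_L(g,\rho g+\sqrt{1-\rho^2}g')$ is non-increasing on $[0,1]$.
\end{lemma}

\begin{proof}
Suppose that the pairs $(i,j)$ and $(k,l)$ both attain the maximum at some point
$(x,x')$. The sum of their values is at least the sum of the values of $(i,l)$
and $(k,j)$. The $y$-terms cancel, leaving $r_{ij}+r_{kl}\le r_{il}+r_{kj}$, that
is,
\begin{equation}\label{e:exchange}
\ip{v_i-v_k}{v_j-v_l}\le0 .
\end{equation}

The function $\Psi_L$ is a maximum of finitely many affine functions on
$\R^{2d}$. Its distributional Hessian is therefore carried by the finitely many
$(2d-1)$-dimensional walls between the cells on which it is affine. Across a wall
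between the cells of $(i,j)$ and $(k,l)$, the gradient jumps by
$\omega=u(v_i-v_k,\,v_j-v_l)$. On that wall the Hessian has density
$\omega\omega^\top/|\omega|$ with respect to surface measure. By
\eqref{e:exchange}, $D\Psi_L$ is a non-positive measure, where
$D:=\sum_{m=1}^d\partial_{x_m}\partial_{x'_m}$.

For $0\le\rho<1$, the density $\gamma_\rho$ of $(g,\rho g+\sqrt{1-\rho^2}g')$
satisfies $\partial_\rho\gamma_\rho=D\gamma_\rho$ \citep{Plackett}. Since
$\Psi_L$ is Lipschitz, we may differentiate under the integral and integrate by
parts:
\[
\frac{d}{d\rho}\int\Psi_L\,\gamma_\rho=\int\gamma_\rho\,d(D\Psi_L)\le0 .
\]
The endpoint $\rho=1$ follows by continuity.
\end{proof}

Let $g_0,g_1,\dots$ be jointly Gaussian, centered, with
$\E[g_sg_t^\top]=\rho^{|s-t|}I_d$, where $\rho:=1-u^{-2}$. For each $t\ge1$ the
pair $(g_0,g_t)$ is exchangeable, and
\begin{equation}\label{e:AR}
g_t=\rho^tg_0+\sigma_tg',\qquad\sigma_t:=\sqrt{1-\rho^{2t}},
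\end{equation}
with $g'$ standard Gaussian and independent of $g_0$. Note that
$1-\rho^t\le t/u^2$, that $u\sigma_1\ge1$, and that $u\sigma_t\to\sqrt{2t}$ as
$n\to\infty$. Let $V_t$ be the almost surely unique element of $A_0(g_t)$. Let
$\Delta_{L,t}$ be the difference between the largest and the smallest value of
$\ip{v}{v'}$ over $v\in A_L(g_0)$ and $v'\in A_L(g_t)$.

\begin{lemma}\label{l:noise}
Under the assumptions of Proposition~\ref{p:positivity}, for every $L>0$:
\begin{itemize}
\item[(i)] $\P(V_t\notin A_L(g_0))\le t/L$ for all $t$;
\item[(ii)] $\lim_{t\to\infty}\limsup_{n\to\infty}\E\Delta_{L,t}=0$.
\end{itemize}
\end{lemma}

Part (i) and the width bound \eqref{e:width} below are variants of estimates in
Section~2 of \citet{DEZ}. The study of maximizers under such resampling goes back
to work of Chatterjee; see \citet{Chatterjee}.

\begin{proof}
(i) Let $I$ be the index of $V_0$. The variable $Y(g_t)-y_I(g_t)$ is
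non-negative. Since $\E Y(g_t)=\E y_I(g_0)$, Relation \eqref{e:AR} shows that its
mean is $u(1-\rho^t)\E\ip{V_0}{g_0}\le t$. Markov's inequality gives
$\P(V_0\notin A_L(g_t))\le t/L$, and exchangeability gives the claim.

(ii) We first show that $A_L(g_0)$ has a net of bounded size. For a finite set
$A$, let $w(A)=\E\max_{v\in A}\ip{v}{g}$. By \eqref{e:AR} with $t=1$,
\[
Y(g_1)\ge Y(g_0)-L-u^{-1}\max_i\ip{v_i}{g_0}
+u\sigma_1\max_{v\in A_L(g_0)}\ip{v}{g'} .
\]
Taking expectations yields
\begin{equation}\label{e:width}
\E\,w(A_L(g_0))\le L+1 .
\end{equation}
By Sudakov's minoration \citep[Theorem~3.18]{LT}, any finite $A$ contains an
$\varepsilon$-net of itself with at most $\exp\{c\,w(A)^2/\varepsilon^2\}$
points, where $c$ is absolute. Fix $\varepsilon\in(0,1)$. By \eqref{e:width} and
Markov's inequality, with probability at least $1-\varepsilon$ the set
$A_L(g_0)$ contains an $\varepsilon$-net with at most $N_0$ points. Here $N_0$
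depends only on $L$ and $\varepsilon$.

Next we show that $A_L(g_t)$ is thin in any direction chosen on the basis of
$g_0$. For a unit vector $e$, let
$T(e)=\max\{\ip{v-v'}{e}:v,v'\in A_L(g_t)\}$. For $v\in A_L(g_t)$ and real $s$ we
have $Y(g_t+se/u)\ge Y(g_t)-L+s\ip{v}{e}$. Hence, for $s>0$,
\[
s\,T(e)\le2L+Y(g_t+se/u)+Y(g_t-se/u)-2Y(g_t).
\]
Given $g_0$, the function $s\mapsto\E[Y(g_t+se/u)\mid g_0]$ is the convolution of
a $1$-Lipschitz function with a centered Normal density of standard deviation
$u\sigma_t$. Its second derivative is thus at most $1/(u\sigma_t)$. Consequently,
\[
\E[T(e)\mid g_0]\le\inf_{s>0}\Big(\frac{2L}s+\frac{s}{u\sigma_t}\Big)
=\sqrt{\frac{8L}{u\sigma_t}} .
\]

The function $T$ is non-negative, $2$-Lipschitz and at most $2$. Summing over the
net, we obtain
\[
\E\max_{e\in A_L(g_0)}T(e)\le4\varepsilon+N_0\sqrt{\frac{8L}{u\sigma_t}} .
\]
By exchangeability, the same bound holds with the roles of $g_0$ and $g_t$
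reversed. Changing $v$ and $v'$ one at a time shows that $\E\Delta_{L,t}$ is at
most twice the right-hand side. Let $n\to\infty$, then $t\to\infty$, and then
$\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:positivity}]
Write $\varrho_C=\varrho_C(g_0)$ and $R_{s,t}=\ip{V_s}{V_t}$. Since $\varrho_C$ is
non-increasing in $C$, it suffices to treat $C\in\N$. Using a pair that attains
$\varrho_C$, we get
\[
\Psi_L(g_0,g_0)\ge2Y(g_0)-2C-L\varrho_C .
\]
On the other hand, $\Psi_L(g_0,g_t)\ge Y(g_0)+Y(g_t)-L$. Any optimal pair for
$\Psi_L(g_0,g_t)$ therefore lies in $A_{2L}(g_0)\times A_{2L}(g_t)$, and so
\[
\Psi_L(g_0,g_t)\le Y(g_0)+Y(g_t)-LR_{0,t}+L\Delta_{2L,t}.
\]
Lemma~\ref{l:comparison} gives $\E\Psi_L(g_0,g_0)\le\E\Psi_L(g_0,g_t)$. Hence
\begin{equation}\label{e:key}
\E R_{0,t}\le\E\varrho_C+\frac{2C}L+\E\Delta_{2L,t}.
\end{equation}
Lemma~\ref{l:noise}(i) gives two more bounds:
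\begin{equation}\label{e:two}
\P(R_{0,t}<\varrho_C)\le\frac tC,\qquad
\E|R_{s,t}-R_{0,t}|\le\frac{2s}L+\E\Delta_{L,t}.
\end{equation}

The countably many variables $\varrho_C$ and $R_{s,t}$ lie in $[-1,1]$. Every
subsequence of $n$ thus has a further subsequence along which they converge
jointly in law. Denote the limits by $\bar\varrho_C$ and $\bar R_{s,t}$, and let
$\bar\varrho$ be the decreasing limit of $\bar\varrho_C$ as $C\to\infty$. It
remains to show that $\bar\varrho\ge0$ almost surely.

The first bound in \eqref{e:two} concerns an open set, so it passes to the limit.
Letting $C\to\infty$ gives $\bar R_{0,t}\ge\bar\varrho$ almost surely, for every
$t$. In \eqref{e:key}, let $n$, $t$, $L$ and $C$ tend to infinity, in this order.
By Lemma~\ref{l:noise}(ii), we obtain
$\limsup_{t}\E\bar R_{0,t}\le\E\bar\varrho$. These two facts imply that
$\bar R_{0,t}\to\bar\varrho$ in $L^1$. The second bound in \eqref{e:two} then
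shows that, for every fixed $s$,
\[
\bar R_{s,t}\longrightarrow\bar\varrho\quad\text{in }L^1,\qquad t\to\infty .
\]

Given $k\ge2$, we can therefore choose $t_1<\dots<t_k$ successively so that
$\E|\bar R_{t_i,t_j}-\bar\varrho|\le1/k$ for all $i<j$. The matrix
$(\bar R_{t_i,t_j})$ is positive semi-definite with unit diagonal. The average of
its off-diagonal entries is thus at least $-1/(k-1)$. It follows that
\[
\E\max\{-\bar\varrho,0\}\le\frac1k+\frac1{k-1}.
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\medskip
\noindent\textbf{Reduction to non-negative correlations.}
The next result is an asymptotic version of \eqref{e:power} with no sign
condition.

\begin{proposition}\label{p:power}
Suppose that $u\to\infty$, $a\le(u+1)\one$ and $F(a)\to q$. Then, for every fixed
$h>0$,
\[
\liminf_{n\to\infty}F\big(a-(h/u)\one\big)\ \ge\ q^{\,e^h}.
\]
\end{proposition}

\begin{proof}
We may assume that $q>0$. For large $n$ we have $\P(M\le u+1)\ge q/2$, and
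Chebyshev's inequality gives $\E M\le u+1+\sqrt{2/q}\le2u$. Write $Y=Y(g)$, so
that $F(a)=\P(Y\le0)$ and $F(a-(h/u)\one)=\P(Y\le-h)$.

Fix $\theta>e^h$ and $R>2$. By Lemma~\ref{l:kappa}, we can fix $\tau\ge h$ so
large that
\begin{equation}\label{e:tau}
\frac{\tau\log\theta}{\kappa(\tau+R+1)}>h .
\end{equation}
Let $\sigma=\tau/u$, which is less than $1$ for large $n$. Write
$g=\sqrt{1-\sigma^2}\,g'+\sigma g''$, with $g'$ and $g''$ independent standard
Gaussian vectors, and put
\[
Z_i:=\ip{v_i}{g''},\qquad
z_i:=\frac{a_i-\sqrt{1-\sigma^2}\ip{v_i}{g'}}{\sigma},\qquad
J:=\{i:\ z_i\le\tau+R\}.
\]
Then $y_i(g)=\tau(Z_i-z_i)$, and $z$ and $J$ depend only on $g'$. Let
$Y_J=\max_{i\in J}y_i(g)$, with $Y_J=-\infty$ if $J$ is empty.

\emph{Step 1: only the indices in $J$ matter.} Let $I$ be the index attaining
$Y$. We have $g''=\sigma g+\sqrt{1-\sigma^2}\,\tilde g$, where $\tilde g$ is
standard Gaussian and independent of $g$. Since $I$ is a function of $g$, the
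variable $\nu=\ip{v_I}{\tilde g}$ is standard Normal. Using
$X_I\le u+1+Y/u$, we find
\[
z_I=\sigma X_I+\sqrt{1-\sigma^2}\,\nu-\frac Y\tau
\le\tau+\sigma+|\nu|-(1-\sigma^2)\frac Y\tau .
\]
On $\{Y>-h\}$ this is at most $\tau+2+|\nu|$. Therefore
\begin{equation}\label{e:J}
\P(Y\le-h)\ge\P(Y_J\le-h)-2\oPhi(R-2).
\end{equation}

\emph{Step 2: the correlations on $J$.} Suppose that $\min_iz_i\ge-R$. Then every
$i\in J$ comes within $\sigma(\tau+2R)/\sqrt{1-\sigma^2}=O(1/u)$ of maximizing
$\ip{v_i}{g'}-a_i/\sqrt{1-\sigma^2}$. Apply Proposition~\ref{p:positivity} to
$g'$, with these thresholds and with $2u$ in place of $u$. It provides positive
numbers $\varepsilon=\varepsilon_n\to0$ and events $E_n$, determined by $g'$,
such that $\P(E_n)\to1$ and
\[
r_{ij}\ge-\varepsilon\ \text{ for all }i,j\in J,
\qquad\text{on }E_n\cap\{\min_iz_i\ge-R\}.
\]

\emph{Step 3: the conditional inequality.} Fix a value of $g'$ in the last event,
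with $J$ non-empty, and write $\P'$ for conditional probability given $g'$. Let
$\xi$ be a new independent standard Normal variable and
$\delta=\varepsilon^{1/4}$. For $i\in J$, set
\[
\widetilde Z_i:=\frac{Z_i+\sqrt\varepsilon\,\xi}{\sqrt{1+\varepsilon}},\qquad
c_i:=\frac{z_i+\delta}{\sqrt{1+\varepsilon}} .
\]
Under $\P'$, the vector $\widetilde Z$ is standard and has non-negative
correlations. If $Y\le0$ and $\xi\le1/\delta$, then $\widetilde Z\le c$.

For large $n$ we have $c_i\le\tau+R+1$. If $\widetilde Z\le c^{[\theta]}$ and
$\xi\ge-1/\delta$, then \eqref{e:shift} and \eqref{e:tau} give
\[
Y_J\le\tau\Big(2\delta-\frac{\log\theta}{\kappa(\tau+R+1)}\Big)\le-h
\]
for all $n$ beyond a non-random index. Now apply \eqref{e:power} to
$\widetilde Z$. Since $x\mapsto x^\theta$ is $\theta$-Lipschitz on $[0,1]$,
\[
\P'(Y_J\le-h)\ge\P'(\widetilde Z\le c)^\theta-\oPhi(1/\delta)
\ge\P'(Y\le0)^\theta-(\theta+1)\oPhi(1/\delta).
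\]

If $J$ is empty, the left-hand side equals $1$. If $\min_iz_i<-R$, then
$\P'(Y\le0)\le\oPhi(R)$. So on all of $E_n$,
\[
\P'(Y_J\le-h)\ge\P'(Y\le0)^\theta-\oPhi(R)-(\theta+1)\oPhi(1/\delta).
\]
Take expectations, and use Jensen's inequality and \eqref{e:J}. This gives
\[
\liminf_{n\to\infty}\P(Y\le-h)\ge q^\theta-3\oPhi(R-2).
\]
Finally, let $R\to\infty$ and $\theta\downarrow e^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\eta(u)$ be the supremum of the positive part of $\cS(a)/u-H(F(a))$, taken
over all standard vectors and all $a\le u\one$. By \eqref{e:hazard},
$\eta(u)\le2$. By compactness of $[0,1]$ and continuity of $H$, it suffices to
show that
\begin{equation}\label{e:goal}
\limsup_{n\to\infty}\cS(a)/u\le H(q)
\end{equation}
along every sequence with $u\to\infty$, $a\le u\one$ and $F(a)\to q\in[0,1]$.

Fix $h>0$. For large $n$ we have $a+(h/u)\one\le(u+1)\one$. Apply
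Proposition~\ref{p:power} to these thresholds, along any subsequence on which
$F(a+(h/u)\one)$ converges. It shows that
\[
\limsup_{n\to\infty}F\big(a+(h/u)\one\big)\le q^{\,e^{-h}} .
\]
On the other hand, Lemma~\ref{l:basic} gives
\[
F\big(a+(h/u)\one\big)-F(a)\ge\cS(a)\int_0^{h/u}e^{-ut-t^2/2}\,dt
\ge\frac{\cS(a)}u\,(1-e^{-h})\,e^{-h^2/(2u^2)} .
\]
Hence
\[
\limsup_{n\to\infty}\frac{\cS(a)}u\le\frac{q^{\,e^{-h}}-q}{1-e^{-h}} .
\]
As $h\downarrow0$, the right-hand side tends to $H(q)$ for every $q\in[0,1]$.
This proves \eqref{e:goal}.
\end{proof}

\begin{remark}
Proposition~\ref{p:positivity} was proved by compactness, so we obtain no
explicit rate for $\eta(u)$. Also, the error in \eqref{e:main} is additive. With
correlations of both signs, the theorem therefore gives no relative control far
in the lower tail, where $F(a)\to0$. For non-negative correlations,
Theorem~\ref{t:exact} has neither limitation.
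\end{remark}

\end{document}
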